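\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\sA}{\mathsf{A}}
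\newcommand{\sB}{\mathsf{B}}
\newcommand{\sW}{\mathsf{W}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Symp}{Sp}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cof}{Cof}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Matching of Geometric Structures]{Matching of Geometric Structures: Weak Closure and Rigidity of Energy Wells given by Algebraic Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A deformation matches two geometric structures when its Jacobian lies in a coset of a matrix group $G$. For metrics $G=\SO(n)$, while curvatures of mixed sign and many other tensors lead to noncompact groups. The behaviour of such energy wells under weak convergence in $W^{1,n}$ is determined for every connected real algebraic group. The constraint always passes to nondegenerate weak limits, and oscillations are confined to the normal subgroup generated by the rank-one matrices of the Lie algebra. In particular, Tartar's compactness conjecture holds for these groups in every dimension, although it fails for closed connected Lie groups. The absence of rank-one connections is also equivalent to analyticity of all bi-Lipschitz solutions, and the Friesecke--James--M\"uller estimate holds on compact subsets of $G$ exactly when the first prolongation of the Lie algebra vanishes. The results are applied to the matching of hypersurfaces with signed curvatures.
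\end{abstract}

\maketitle

\section{Introduction}
We study which geometric matching conditions survive weak convergence of the deformations, and which of them exclude oscillations. The question comes from the thin shell model of Iglesias, Rumpf and Scherzer \cite{IRS}. There, a deformation $\phi$ should match two shape operators in the sense that
\begin{equation}\label{eq:curv}
\D\phi^T(\cS_2\circ\phi)\,\D\phi=\cS_1 .
\end{equation}
The quadratic penalty for \eqref{eq:curv} is not weakly lower semicontinuous. The remedy in \cite[Lemma 3.1]{IRS} is a factorization which turns \eqref{eq:curv} into the familiar energy well $\SO(n)$. It needs positive definite tensors, so the curvatures are shifted or replaced by their absolute values, and in the latter case saddles cannot be told apart from elliptic points. The same limitation is present in \cite[Section 2.2]{Igl}.

Without this modification the well is an indefinite orthogonal group. More generally, the linear maps which carry one tensor, flag or conformal structure to another form a coset of an algebraic group. We therefore consider an arbitrary connected real algebraic group $G\subset\GL(n)$ with Lie algebra $\fg$. Let $N$ be the connected normal subgroup whose Lie algebra is spanned by the rank-one matrices in $\fg$. Our main result (Theorem \ref{thm:main} and Corollary \ref{cor:seq}) concerns sequences with $\phi^k\rightharpoonup\phi$ in $W^{1,n}$ and $\dist(\D\phi^k,G)\to0$ in measure, whose Jacobian determinants do not degenerate. It states that
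\begin{equation}\label{eq:intro}
\D\phi\in G\ \text{ a.e.}\qquad\text{and}\qquad \dist(\D\phi^k,\D\phi\,N)\to0\ \text{ in measure.}
\end{equation}
Thus no matching condition of this kind is lost in the limit, and oscillations occur only in the directions generated by simple laminates. Two further characterizations follow.
\begin{itemize}
\item The gradients of all such sequences converge in measure if and only if $G$ has no rank-one connections. This is also equivalent to analyticity of all bi-Lipschitz maps with $\D\phi\in G$ (Theorem \ref{thm:tartar}).
\item The estimate $\min_{R\in K}\|\D\phi-R\|_{L^p}\le C\|\dist(\D\phi,K)\|_{L^p}$ holds for all compact $K\subset G$ if and only if the first prolongation of $\fg$ vanishes (Theorem \ref{thm:fjm}). This covers the identity components of the Lorentz group and of all other indefinite orthogonal groups.
\end{itemize}

For $\SO(n)$, compactness rests on the strict convexity of an invariant norm. A noncompact group has no such norm, and we use invariant convex cones of multivectors instead. Among absolutely irreducible semisimple groups without compact factors, only the standard special linear and symplectic groups lack a nontrivial cone of this kind, and these two have rank-one connections. The unipotent part of $G$ is then treated by compensated compactness for the Jacobian together with its $2\times2$ minors.

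\paragraph*{\bf Related work.}
Compactness for rotations and conformal matrices is due to Reshetnyak \cite{Res}. The linear estimate for $\SO(n)$ was proved by Friesecke, James and M\"uller \cite{FJM}, and a conformal version by Faraco and Zhong \cite{FZ}. Gurov \cite{Gur} studied the stability of Lorentz transformations under pointwise small distortion. For the special linear and symplectic groups, weak closure is immediate from the weak continuity of minors \cite{Bal}. The corresponding question for uniform limits of diffeomorphisms, which includes symplectic rigidity \cite{Gro}, is a different one and is not addressed here.

Tartar \cite{Tar83} conjectured that the absence of rank-one connections implies compactness. This is true for linear spaces \cite{Tar79}, although the minors relations alone do not suffice to prove it \cite{BFJK}, and it is false for some sets of four matrices \cite{Mul}. \v{S}ver\'ak \cite{Sve} proved it for connected subsets of $\R^{2\times2}$, and the general planar case was settled in \cite{FS}. In $\R^{3\times3}$, rigidity can fail even for smooth curves without rank-one connections \cite{LLP}. Borken \cite{Bor} recently showed that for compact submanifolds the linear estimate is equivalent to qualitative rigidity of the manifold and of its tangent spaces. We use his theorem in the last step of Theorem \ref{thm:fjm}, where our contribution is to prove its nonlinear hypothesis.

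The link between invariant cones and vectors fixed by a maximal compact subgroup is due to Vinberg \cite{Vin}. The parity criterion in Lemma \ref{lem:positive} is a case of the Cartan--Helgason theorem, see \cite{Kna,Ben}. For indefinite orthogonal groups the resulting inequality is a calibration in the sense of Mealy \cite{Mea}. The new parts are the classification in Proposition \ref{prop:class}, the theorem \eqref{eq:intro} for arbitrary groups, and the derivation of regularity from it. We know of no earlier result covering a comparable class of noncompact wells.

\paragraph*{\bf Outline.}
Section \ref{sec:measures} collects the properties of gradient Young measures that we need, and Section \ref{sec:cones} treats invariant cones. In Section \ref{sec:closure} we prove the main theorem and show by examples that its hypotheses are needed. Section \ref{sec:reg} is devoted to regularity and the linear estimate. Section \ref{sec:match} returns to the matching of hypersurfaces.

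\paragraph*{\bf Some useful notation.}
\begin{itemize}
\item $\Omega\subset\R^n$ is a bounded connected Lipschitz domain and $n\ge2$. Unless stated otherwise $V=\R^n$. The identity matrix is $\Id$.
\item For $a\in V$ and $\xi\in V^*$, $a\otimes\xi$ is the map $x\mapsto\xi(x)a$. Covectors are rows, so $\xi A=\xi\circ A$. Given a direct sum decomposition, maps and covectors on one summand are extended by zero.
\item $\Lambda^kA$ is the matrix of $k\times k$ minors. For $w\in\Lambda^kV$ we write $Aw$ for $(\Lambda^kA)w$. A \emph{volume vector} of a subspace is the exterior product of a basis.
\item A \emph{connected algebraic group} is the identity component, in the usual topology, of a subgroup of $\GL(n,\R)$ defined by polynomial equations. It is \emph{reductive} if $V$ is a direct sum of irreducible submodules. Lie algebras are denoted by gothic letters.
\item The span $\fn$ of the rank-one matrices in $\fg$ is invariant under conjugation by $G$, hence an ideal, and $N$ is the group generated by $\exp\fn$. As in \cite{Kob}, $G$ is \emph{elliptic} if $\fn=0$.
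\item The \emph{first prolongation} $\fg^{(1)}$ consists of the symmetric bilinear maps $T:V\times V\to V$ with $T(x,\cdot)\in\fg$ for all $x$.
\item A probability measure $\nu$ is \emph{carried by} $G$ if $\nu(G)=1$. Its barycenter is denoted by $F$, and the set of invertible matrices in its support by $\Sigma$.
\end{itemize}

\section{Gradient measures and the minors relations}\label{sec:measures}
Let $\nu$ be a probability measure on $\R^{n\times n}$ with finite $n$-th moment. We call $\nu$ a \emph{gradient measure} if $f(F)\le\int f\dd\nu$ for every quasiconvex $f$ with $|f(A)|\le C(1+|A|^n)$. Suppose that $\phi^k\rightharpoonup\phi$ in $W^{1,n}$ and that $\D\phi^k$ generates the Young measure $(\nu_x)$. Then $\nu_x$ is a gradient measure with barycenter $\D\phi(x)$ for almost every $x$, see \cite{KP} and \cite[Section 4]{Mul}.

Minors are quasiaffine, so gradient measures satisfy
\begin{equation}\label{eq:minors}
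\int\Lambda^kA\dd\nu(A)=\Lambda^kF,\qquad 0\le k\le n .
\end{equation}
A measure satisfying \eqref{eq:minors} is called \emph{polyconvex}. Both classes are invariant under left and right multiplication by invertible matrices.

If a polyconvex measure is carried by block triangular matrices, its image under passage to the block diagonal part is again polyconvex. Indeed, this operation is a limit of conjugations by diagonal matrices, so each minor is either kept or replaced by zero. We may then also discard some of the diagonal blocks.

The only information we need beyond \eqref{eq:minors} is the following form of Tartar's quadratic theorem \cite{Tar79}.

\begin{lemma}[Directions of oscillation]\label{lem:span}
Let $\nu$ be a gradient measure. Let $M(A)=A$ or, if $n\ge4$, let $M(A)=(A,\Lambda^2A)$. Regard the rows of $M(A)$ as $1$-forms and $2$-forms, and let $\cK$ be the cone of tuples whose rows are all divisible by a common covector $\xi\neq0$. Then
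\[Z=\Span\{M(A)-M(A'): A,A'\in\operatorname{supp}\nu\}\]
is spanned by $Z\cap\cK$.
\end{lemma}
\begin{proof}
Let $\ell$ be a linear form vanishing on $Z\cap\cK$, and let $\epsilon>0$. Since $\cK$ is closed, compactness of the unit sphere gives $C_\epsilon$ such that the quadratic form
\[Q=-\ell^2+\epsilon|\cdot|^2+C_\epsilon\dist^2(\cdot,Z)\]
is nonnegative on $\cK$. For smooth periodic $\psi$, the rows of $M(A+\D\psi)$ are closed forms, and the mean value is $M(A)$. Hence the real and imaginary parts of all other Fourier coefficients lie in $\cK$. By Parseval's identity $A\mapsto Q(M(A)-M(F))$ is quasiconvex, and its degree is at most $n$. As $M(A)-M(F)\in Z$ on the support,
\[\int\ell(M(A)-M(F))^2\dd\nu\le\epsilon\int|M(A)-M(F)|^2\dd\nu .\]
Letting $\epsilon\to0$ shows that $\ell$ vanishes on $Z$.
\end{proof}

\begin{lemma}[Consequences of the minors relations]\label{lem:four}
Let $\dim V=m\geq 1$, and let $\nu$ be a polyconvex measure carried by $\GL^+(V)$ with $\Id\in\Sigma$.
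\begin{itemize}
\item[(a)] If $\Sigma$ commutes with a complex structure $J$, then $\Sigma=\{\Id\}$.
\item[(b)] Let $\mathcal C\subset\Lambda^kV$ be a closed convex cone containing no line, with $g\mathcal C=\mathcal C$ for $g\in\Sigma$. Then every $g\in\Sigma$ maps each extreme ray of $\mathcal C$ to itself.
\item[(c)] Let $0<k<m$, and let $E\subset\Lambda^kV$ be a subspace with a Euclidean norm on which every $g\in\Sigma$ acts as $(\det g)^{k/m}$ times an isometry. Then every $g\in\Sigma$ acts on $E$ as a scalar.
\item[(d)] Let $\Sigma$ be block diagonal, with blocks of determinants $x_i(g)>0$. If $\sum_i\ell_i\log x_i=0$ on $\Sigma$, then $x_i=1$ on $\Sigma$ whenever $\ell_i\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Choose a Hermitian metric with unitary basis $(e_j)$ and K\"ahler form $\omega$. On complex linear maps, the strictly convex function $\sum_j|Ae_j|^2$ equals $\sum_j\omega(Ae_j,AJe_j)$, which is a combination of minors. Thus equality holds in Jensen's inequality, and $\nu$ is a Dirac mass.

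(b) By \eqref{eq:minors}, $\det F>0$. The entries of $\det A\,\Lambda^kA^{-1}$ are minors of $A$ up to sign, so
\begin{equation}\label{eq:both}
Fu=\int gu\dd\nu,\qquad (\det F)\,F^{-1}u=\int(\det g)\,g^{-1}u\dd\nu\qquad(u\in\Lambda^kV).
\end{equation}
Therefore $F\mathcal C=\mathcal C$. If $u$ spans an extreme ray, so does $Fu$. Splitting the first integral shows that $\int_Ogu\dd\nu$ lies on the ray of $Fu$ for every Borel set $O$. Shrinking $O$ to a point, we find that $gu$ lies on this ray for all $g\in\Sigma$, including $g=\Id$.

(c) Put $\tau=(\det F)^{1/m}$. From \eqref{eq:both} and H\"older's inequality we get $|Fu|\le\tau^k|u|$ and $\tau^m|F^{-1}u|\le\tau^{m-k}|u|$ on $E$. Hence $|Fu|=\tau^k|u|\ge\int|gu|\dd\nu$. Equality in the triangle inequality puts $gu$ on the ray of $Fu$ for all $g\in\Sigma$. So every $u\in E$ is an eigenvector of $g$.

(d) Let $y_i=x_i/\int x_i\dd\nu$. By \eqref{eq:minors}, $\int\prod_{i\in I}y_i\dd\nu=1$ for every index set $I$. Take $I=\{i:\ell_i<0\}$, and put $z_i=1/y_i$ for $i\in I$ and $z_i=y_i$ otherwise. Each $z_i$ has mean $1$ with respect to the probability measure $\prod_{i\in I}y_i\,\nu$. The constant $c=\sum\ell_i\log y_i$ satisfies
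\[c=\sum|\ell_i|\log z_i\le\sum|\ell_i|(z_i-1).\]
Integration gives $c\le0$, with equality only if $z_i=1$ whenever $\ell_i\neq0$. Replacing $\ell$ by $-\ell$ gives $c\ge0$. So these $x_i$ are constant, and $x_i(\Id)=1$.
\end{proof}

\section{Invariant cones of multivectors}\label{sec:cones}
To use Lemma \ref{lem:four}(b) we need a supply of cones. Let $S\subset\GL(V)$ be connected and semisimple. We use the standard structure theory \cite[Chapters V--VII]{Kna}. Choose an inner product for which $\fs$ is closed under transposition, a maximal abelian subspace $\fa$ of the symmetric matrices in $\fs$, and a system of positive restricted roots. The group $S\cap\SO(V)$ is connected, and each $g\in S$ has the form $ke^X$ with $k\in S\cap\SO(V)$ and $X\in\fs$ symmetric. The algebra $\fs$ is \emph{split} if $\fa$ is its own centralizer. In that case we call a weight \emph{even} if it is twice an integral weight.

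We say that a nonzero $w\in\Lambda^kV$ is \emph{positive} if the closed convex cone generated by $Sw$ contains no line. A sufficient condition is
\begin{equation}\label{eq:acute}
\langle gw,w\rangle\ge0\qquad\text{for all }g\in S,
\end{equation}
since any two vectors of the cone then have a nonnegative inner product.

\begin{lemma}\label{lem:positive}
A nonzero multivector $w$ is positive if it is fixed by $S\cap\SO(V)$, or if $\fs$ is split and $w$ is a highest weight vector of even weight.
\end{lemma}
\begin{proof}
In the first case $\langle ke^Xw,w\rangle=\langle e^Xw,w\rangle>0$. In the second case let the weight be $2\mu$, and let $v$ be a highest weight vector of the irreducible module of weight $\mu$, on which the universal cover of $S$ acts. The modules generated by $w$ and by $v\otimes v$ are isomorphic, and weight spaces are orthogonal. Hence $\langle gw,w\rangle/|w|^2$ is the square of the coefficient of $v$ in the weight decomposition of $gv$.
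\end{proof}

\begin{proposition}[Groups without invariant cones]\label{prop:class}
Let $\fs\neq0$ have no compact ideals and act absolutely irreducibly on $V$. Assume that every positive multivector is fixed by $S$. Then $S=\SL(V)$, or $S=\Symp(V)$ for a symplectic form on $V$.
\end{proposition}
\begin{proof}
Note that $S$ fixes no nonzero element of $\Lambda^kE$ when $k\geq1$ and $E$ is a proper subspace. Otherwise the smallest subspace whose exterior power contains this element would be invariant.

\smallskip\noindent\emph{Step 1: The algebra is split.}
Suppose that a simple restricted root $\alpha$ has $\dim\fs_\alpha\ge2$. Choose $H\in\fa$ with $\alpha(H)=1$ and $\beta(H)=0$ for the other simple roots. The top eigenspace $E$ of $H$ is a proper subspace, and it is invariant under the minimal parabolic subgroup $P$. Let $w$ be its volume vector.

Consider the Bruhat decomposition $S=\bigcup_\sigma U^-\sigma P$, where $U^-$ is generated by the negative root spaces and $\sigma$ runs through the Weyl group. The codimension of a cell is the sum of $\dim\fs_\beta$ over the roots $\beta>0$ with $\sigma^{-1}\beta<0$. If it is at most one, then $\sigma$ is the identity or the reflection in a simple root other than $\alpha$. Such a $\sigma$ fixes $H$ and preserves $E$. The transposes of elements of $U^-$ fix $w$, so $\langle gw,w\rangle\ne0$ on these cells. Their union is dense and connected, being the complement of finitely many submanifolds of codimension at least two. Thus \eqref{eq:acute} holds, although $w$ is not fixed. This is a contradiction.

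All simple root spaces are therefore lines. A skew element of $\fs$ centralizing $\fa$ acts trivially on these lines and on their transposes. They generate $\fs$, because there is no compact ideal. So the element is zero and $\fs$ is split.

We write $\alpha_i$, $\varpi_i$ and $f_i$ for the simple roots, fundamental weights and lowering operators. Let $v\in V$ be a highest weight vector, of weight $\lambda=\sum\lambda_i\varpi_i$.

\smallskip\noindent\emph{Step 2: Three obstructions.}
Call a subspace of $V$ \emph{stable} if it is invariant under $\fa$ and the raising operators. Its volume vector is then a highest weight vector, whose weight is the sum of the weights of the subspace. None of the following can occur.
\begin{itemize}
\item[(E)] \emph{A proper nonzero stable subspace has even weight sum.} This is excluded by Lemma \ref{lem:positive}.
\item[(O)] \emph{$V$ has a nonzero invariant symmetric form.} The form is nondegenerate, and it is indefinite since $S$ is not compact. The volume vector of the sum of its positive eigenspaces is fixed by $S\cap\SO(V)$, hence positive.
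\item[(S)] \emph{For a proper subdiagram $I$ of the Dynkin diagram, the module $V_I$ generated by $v$ under the corresponding subalgebra is symplectic, of dimension at least four.} The raising operators outside $I$ annihilate $V_I$, so $V_I\ne V$. The invariant bivector $b\in\Lambda^2V_I$ is unique up to a factor, so it is a highest weight vector for $\fs$. Then $b\wedge b\neq0$ has even weight and is positive.
\end{itemize}

\smallskip\noindent\emph{Step 3: The highest weight is fundamental.}
If $\lambda_i,\lambda_j>0$ with $i\ne j$, then $v,f_iv,f_jv,f_if_jv$ span a four-dimensional stable subspace with weight sum $4\lambda-2\alpha_i-2\alpha_j$. If $\lambda_i\ge3$, then $v,f_iv,f_i^2v,f_i^3v$ span one with weight sum $4\lambda-6\alpha_i$. In both cases (E) forces $\dim V=4$. So $V$ is $\R^2\otimes\R^2$ for $\mathfrak{sl}_2\oplus\mathfrak{sl}_2$, or the space of binary cubics for $\mathfrak{sl}_2$. But then $\Span(v,f_1v)$ has weight sum $2\varpi_2$ or $4\varpi_1$, respectively. If $\lambda=2\varpi_i$, then (E) applies to $\R v$. Hence $\lambda=\varpi_i$, and $\fs$ is simple because it acts faithfully.

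\smallskip\noindent\emph{Step 4: The fundamental modules.}
We use the numbering of \cite{Bou}, up to diagram automorphisms, and the list of orthogonal and symplectic fundamental modules in \cite[Chapter VIII, Table 1]{Bou}. We count $B_2$ as $C_2$. Obstruction (O) excludes $\varpi_i$ for $B_r$ with $i<r$, for $D_r$ with $i\le r-2$, for $E_6$ with $i=2,4$, for $E_7$ with $i=1,3,4,6$, and for $E_8$, $F_4$, $G_2$ with any $i$.

Next, let $(i_1,\dots,i_k)$ be a path of distinct nodes with $i_1=i$, and put $v_0=v$ and $v_s=f_{i_s}v_{s-1}$. These vectors are nonzero by $\mathfrak{sl}_2$-theory. In any weight other than $\varpi_i$, the simple roots subtracted from $\varpi_i$ form a connected set containing $\alpha_i$. So for $s\geq 1$ only the raising operator of index $i_s$ acts nontrivially on $v_s$, and it gives a multiple of $v_{s-1}$. Thus $\Span(v_0,\dots,v_k)$ is stable, with weight sum
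\[(k+1)\varpi_i-k\alpha_{i_1}-(k-1)\alpha_{i_2}-\dots-\alpha_{i_k}.\]
The subspace is proper if this sum is nonzero. The first table lists the cases excluded by (E) in this way, and the second those excluded by (S).
\begin{center}
\begin{tabular}{lll}
\toprule
Module & Path & Weight sum\\
\midrule
$A_r,\ \varpi_2$ \ ($r\ge3$) & $(2,1)$ & $2\varpi_3$\\
$C_r,\ \varpi_r$ \ ($r\ge2$) & $(r)$ & $2\varpi_{r-1}$\\
$D_r,\ \varpi_r$ \ ($r\ge4$) & $(r,r-2,r-1)$ & $2\varpi_{r-3}$\\
$E_6,\ \varpi_1$ & $(1,3,4,2)$ & $2\varpi_5$\\
$E_6,\ \varpi_3$ & $(3,1)$ & $2\varpi_4$\\
$E_7,\ \varpi_7$ & $(7,6,5,4,2)$ & $2\varpi_3$\\
\bottomrule
\end{tabular}

\medskip
\begin{tabular}{llll}
\toprule
Module & Subdiagram $I$ & Type & $\dim V_I$\\
\midrule
$A_r,\ \varpi_i$ \ ($3\le i\le r-2$, $r\ge6$) & $\{i-2,\dots,i+2\}$ & $A_5$ & $20$\\
$B_r,\ \varpi_r$ \ ($r\ge3$) & $\{r-1,r\}$ & $C_2$ & $4$\\
$C_r,\ \varpi_i$ \ ($1<i<r$) & $\{i,\dots,r\}$ & $C_{r-i+1}$ & $2(r-i+1)$\\
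$E_7,\ \varpi_5$ & $\{3,\dots,7\}$ & $A_5$ & $20$\\
$E_7,\ \varpi_2$ & $\{2,\dots,7\}$ & $D_6$ & $32$\\
\bottomrule
\end{tabular}
\end{center}
Finally, for $(A_5,\varpi_3)$ the stable subspace $\Lambda^3\R^5\subset\Lambda^3\R^6$ has weight sum $6\varpi_5$. Only $(A_r,\varpi_1)$ and $(C_r,\varpi_1)$ remain, and these are the two groups in the statement.
\end{proof}

\section{Weak closure of algebraic energy wells}\label{sec:closure}
We begin with reductive groups, for which the minors relations are sufficient.

\begin{proposition}[Reductive groups]\label{prop:red}
Let $G$ be a connected reductive algebraic group, and let $\nu$ be a polyconvex measure carried by $G$ with $\Id\in\Sigma$. Then there is a $G$-invariant decomposition $V=V_0\oplus V_1\oplus\dots\oplus V_r$, $r\ge0$, such that
\[\Sigma\cup\{F\}\subset L:=L_1\times\dots\times L_r\subset G .\]
Here each $L_i$ is nontrivial, equals $\GL^+(V_i)$, $\SL(V_i)$ or $\Symp(V_i)$, and acts trivially on the other summands.
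\end{proposition}
\begin{proof}
Let $\Gamma$ be the subgroup generated by all conjugates of $\Sigma$ in $G$. The algebra $\fg$ is the sum of its center and the semisimple algebra $\fs=[\fg,\fg]$.

\smallskip\noindent\emph{Step 1: Decomposition.}
By Clifford's theorem $V$ is completely reducible under the normal subgroup $\Gamma$, and $G$ permutes the isotypic components. Since $G$ is connected, it preserves each of them. Let $V_0$ be the space of fixed vectors and $V_1,\dots,V_r$ the other components.

Each $V_i$ with $i\ge1$ is absolutely irreducible under $\Gamma$. Otherwise it has a nonzero submodule with a commuting complex structure: either two copies of the irreducible module, or one copy of complex or quaternionic type. By Lemma \ref{lem:four}(a), $\Sigma$ acts trivially on this submodule and hence on $V_i$. Then so does $\Gamma$, a contradiction. In particular, the center of $\fg$ acts on $V_i$ by real scalars.

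\smallskip\noindent\emph{Step 2: Positive multivectors are fixed.}
Let $V'$ be a sum of some of $V_1,\dots,V_r$. We claim:
\begin{equation}\label{eq:scalar}
\text{if $E\subset\Lambda^kV'$ is $G$-invariant and $\Sigma$ acts on $E$ by scalars, then $\fs E=0$.}
\end{equation}
Indeed, $\Gamma$ also acts on $E$ by scalars. A simple ideal of $\fs$ which acts nontrivially on $E$ acts faithfully there, and so it commutes with $\Gamma$. By Schur's lemma it acts on each summand of $V'$ by traceless scalars. It therefore annihilates $V'$ and $E$, which proves the claim.

Now let $w\in\Lambda^kV'$ be positive and an eigenvector of the center. The closed convex cone generated by its orbit is $G$-invariant. If $u$ spans an extreme ray, then by Lemma \ref{lem:four}(b) the whole orbit $Gu$ consists of eigenvectors of each $h\in\Sigma$. The eigenvalue is constant along this connected orbit. By \eqref{eq:scalar} with $E=\Span Gu$ we get $\fs u=0$. The extreme rays generate the cone, so $\fs w=0$.

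\smallskip\noindent\emph{Step 3: The semisimple part.}
Let $i\geq1$ with $\dim V_i\ge2$, and let $\fs_i$ be the image of $\fs$ in $\End(V_i)$. Suppose $\fs_i=\fs'\oplus\fs''$ with $\fs''\ne0$ compact. The complexification of $V_i$ is a tensor product $Y'\otimes Y''$ of modules of the two factors. Let $k=\dim Y'<\dim V_i$, and let $E\subset\Lambda^kV_i$ be the subspace annihilated by $\fs'$. Its complexification contains the volume vectors of all subspaces $Y'\otimes y$, so $\fs''E\ne0$. This contradicts Lemma \ref{lem:four}(c) and \eqref{eq:scalar}. Hence Proposition \ref{prop:class} applies, and $\fs_i$ is $\mathfrak{sl}(V_i)$ or $\mathfrak{sp}(V_i)$.

So exactly one simple ideal $\mathfrak t$ of $\fs$ acts nontrivially on $V_i$. Suppose it also acts nontrivially on $V_j$, where $j\ge1$ and $j\ne i$. The exterior algebra of the standard module $V_j$ contains every fundamental module of $\mathfrak t$. In particular it contains a highest weight vector $u$ of the same weight as the highest weight vector $v\in V_i$. Then $v\wedge u$ has nonzero even weight, contrary to Lemma \ref{lem:positive} and Step 2.

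Moreover, $\Gamma$ does not centralize $\mathfrak t$. So $\mathfrak t$ contains a nonzero element $hXh^{-1}-X$ with $h\in\Gamma$. This element annihilates $V_0$, and by simplicity all of $\mathfrak t$ does. Thus $\fs_i$, extended by zero, is contained in $\fg$.

\smallskip\noindent\emph{Step 4: The scalar factors.}
Let $P_i$ be the projection onto $V_i$. Each $g\in\Sigma$ is the product of elements of the special linear and symplectic groups just found and a matrix $a=P_0+\sum t_i(g)P_i$ with $t_i(g)>0$. Then $a\in G$. A polynomial vanishing at all integer powers of $a$ vanishes at all real powers, so $\sum\log t_i(g)P_i\in\fg$.

If $P_i\notin\fg$, it follows that the functions $\log t_j$ satisfy a linear relation on $\Sigma$ with nonzero $i$-th coefficient. Lemma \ref{lem:four}(d) gives $t_i=1$. If $\fs_i$ preserves a symplectic form $\omega$ and $\dim V_i\ge4$, then on $V_i$
\[F^*\omega=\Big(\int t_i^2\dd\nu\Big)\omega,\qquad F^*(\omega\wedge\omega)=\Big(\int t_i^4\dd\nu\Big)\omega\wedge\omega .\]
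So $t_i^2$ has variance zero, and again $t_i=1$. In this last case put $L_i=\Symp(V_i)$. In the other cases put $L_i=\GL^+(V_i)$ if $P_i\in\fg$, and $L_i=\SL(V_i)$ if not. Then $\Sigma\subset L\subset G$, and $F\in L$ by \eqref{eq:minors}. Each $L_i$ is nontrivial because $\Sigma$ acts nontrivially on $V_i$.
\end{proof}

We can now prove the main result. The difficulty is that a symplectic block imposes quadratic relations on the unipotent part of the group. These relations are linear in the $2\times2$ minors, which is why such minors were included in Lemma \ref{lem:span}.

\begin{theorem}[Weak closure and structure of oscillations]\label{thm:main}
Let $G\subset\GL(n)$ be a connected algebraic group, and let $\nu$ be a gradient measure carried by $G$, with barycenter $F$. Then $F\in G$, and $\nu$ is carried by $FN$.
\end{theorem}
\begin{proof}
\emph{Step 1: Reduction to a minimal group.}
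After a left translation we may assume $\Id\in\Sigma$. We replace $G$ by a connected algebraic subgroup of least dimension containing $\Sigma$. It is enough to prove that $\fg=\fn$ and $F\in G$ for this group. The kernel of a nonzero polynomial homomorphism $G\to(\R,+)$ is connected, since $\R$ is simply connected. Minimality therefore gives:
\begin{equation}\label{eq:minimal}
\text{a polynomial homomorphism $\chi:G\to\R$ which vanishes on $\Sigma$ is zero.}
\end{equation}

By the Levi decomposition \cite{Mos}, $G$ is the semidirect product of a connected reductive algebraic group and a normal unipotent group $U$. Split a composition series of $V$ by complements invariant under the reductive factor. Then $G$ is block upper triangular, $\fu$ is strictly so, and the block diagonal part $\pi$ is the projection onto the reductive factor. Apply Proposition \ref{prop:red} to the image of $\nu$ under $\pi$. The connected algebraic group $LU$ contains $\Sigma$, so
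\[G=LU,\qquad\pi(F)\in L .\]
We keep the notation $V_i$, $L_i$, $P_i$. Each $V_i$ with $i\ge1$ is one of the diagonal blocks. The span of $L_i-\Id$ is a nonzero ideal of $\End(V_i)$ and thus contains $P_i$. Hence $\Id-P_i$ and $P_0$ lie in the affine hull of $G$.

\smallskip\noindent\emph{Step 2: The off-diagonal blocks.}
For $i\ge1$ let $V_i'=\bigoplus_{j\ne i}V_j$, including $j=0$. Put $\fm_i=[\fl_i,\fu]$, $\fc_i=\fg\cap\End(V_i')$ and $\fu_0=\fu\cap\End(V_0)$. Since $P_i\fu P_i=0$, decomposing $\fu$ under $\fl_i$ and under $\fl$ gives
\begin{equation}\label{eq:decomp}
\fg=\fl_i\oplus\fm_i\oplus\fc_i=\fl+\sum_{j\ge1}\fm_j+\fu_0 .
\end{equation}
Here $\fm_i$ consists of all elements of $\fg$ that are off-diagonal with respect to $V_i\oplus V_i'$.

Call $i$ \emph{symplectic} if $L_i$ preserves a symplectic form $\omega_i$, which includes the case $L_i=\SL(2)$, and then put $\theta_v=\omega_i(v,\cdot)$. The absolutely irreducible $\fl_i$-modules $V_i$ and $V_i^*$ are isomorphic exactly for symplectic $i$. So there is a subspace $\sW_i\subset(V_i')^*\oplus V_i'$, with projections $\sB_i$ and $\sA_i$, such that
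\begin{equation}\label{eq:mi}
\begin{aligned}
\fm_i&=\Span\{v\otimes\beta+a\otimes\theta_v: v\in V_i,\ (\beta,a)\in\sW_i\}&&\text{if $i$ is symplectic,}\\
\fm_i&=V_i\otimes\sB_i+\sA_i\otimes V_i^*,\qquad\sW_i=\sB_i\oplus\sA_i&&\text{otherwise.}
\end{aligned}
\end{equation}
By strict triangularity $\sB_i$ vanishes on $\sA_i$, so $\fl_i+\fm_i$ annihilates both spaces. As $[\fc_i,\fm_i]\subset\fm_i$, it follows that $\sW_i$ is a $G$-submodule of $V^*\oplus V$. The spaces $V_i+\sA_i$ and $V_i^*+\sB_i$ are $G$-invariant too, and so are
\[\sA_i'=\{a:(0,a)\in\sW_i\},\qquad\sB_i'=\{\beta:(\beta,0)\in\sW_i\}.\]

\smallskip\noindent\emph{Step 3: The action on $\sA_i/\sA_i'$ is trivial.}
The space $\sW_i$ induces an isomorphism of $G$-modules $\sB_i/\sB_i'\cong\sA_i/\sA_i'$. In the invariant flag
\[\sA_i'\subset\sA_i\subset\sB_i^\perp\subset(\sB_i')^\perp\]
the first and third quotients are therefore dual to each other. Each $L_j$ acts nontrivially on only one composition factor of $V$. So $L$ acts trivially on both quotients, and $G$ acts unipotently.

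Suppose this action is nontrivial. Choose $y\in\sA_i/\sA_i'$ which is not fixed, but is fixed modulo the fixed vectors. For a suitable linear form $\ell$, the function $\chi(g)=\ell(gy)-\ell(y)$ is a nonzero homomorphism. Now $\ell(gy)$ and $\ell(g^{-1}y)$ are entries of two different diagonal blocks of $g$. Their product is a minor, so they are uncorrelated under $\nu$. Since $\chi(g^{-1})=-\chi(g)$, the variance of $\chi$ is zero. This contradicts \eqref{eq:minimal}.

Consequently, for all $T,T'$ in the affine hull of $G$,
\begin{equation}\label{eq:W}
(\beta,a)\in\sW_i\quad\Longrightarrow\quad(\beta T,T'a)\in\sW_i .
\end{equation}

\smallskip\noindent\emph{Step 4: A homomorphism which is linear in the minors.}
Let $\sW_i^0=\sW_i\cap(V_0^*\oplus V_0)$. By \eqref{eq:W} its projections are $\sB_i^0=\sB_iP_0$ and $\sA_i^0=P_0\sA_i$. Define
\[\fz=\Span\{a\otimes\beta:(\beta,a)\in\sW_i^0,\ 1\le i\le r\}.\]
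Each generator is a commutator of two elements of $\fm_i$. For instance,
\[[v\otimes\beta+a\otimes\theta_v,\ v'\otimes\beta+a\otimes\theta_{v'}]=2\omega_i(v,v')\,a\otimes\beta .\]
Hence $\fz\subset\fu_0$. Subtracting two generators shows that $a\otimes\beta\in\fz$ whenever $a\in\sA_i^0$, $\beta\in\sB_i^0$, and either $a\in\sA_i'$ or $\beta\in\sB_i'$. By Step 3, left and right multiplication by $\fu_0$ therefore map $\sA_i^0\otimes\sB_i^0$ into $\fz$. In particular, $\fz$ is a two-sided ideal of the nilpotent associative algebra $\cR$ generated by $\fu_0$.

For symplectic $i$, the same observation shows that
\[q_i(\beta\wedge\gamma)=a\otimes\gamma+\fz,\qquad(\beta,a)\in\sW_i^0,\quad\gamma\in\sB_i^0,\]
is a well-defined linear map $q_i:\Lambda^2\sB_i^0\to\End(V_0)/\fz$. Since $V_i^*+\sB_i$ is invariant, $(P_igP_0)^*\omega_i\in\Lambda^2\sB_i^0$ for $g\in G$. We set
\[\Phi(g)=P_0gP_0-\sum_{i\text{ symplectic}}q_i\big((P_igP_0)^*\omega_i\big)\ \in\End(V_0)/\fz\]
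and claim that
\begin{equation}\label{eq:dPhi}
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\Phi(e^{tX}g)=P_0XP_0\,\Phi(g)\qquad(X\in\fg,\ g\in G).
\end{equation}

For $X\in\fl$ both sides vanish, and for $X\in\fu_0$ both equal $XgP_0+\fz$. By \eqref{eq:decomp} it remains to consider a generator $X=v\otimes\beta+a\otimes\theta$ of $\fm_i$, for which the right side is zero. Put $\gamma=\theta gP_0\in\sB_i^0$. The derivative of $P_0gP_0$ is $P_0a\otimes\gamma$. If $i$ is not symplectic, this lies in $\fz$. If $i$ is symplectic, then $\theta=\theta_v$ and the derivative of $(P_igP_0)^*\omega_i$ is $\beta gP_0\wedge\gamma$. By \eqref{eq:W}, $q_i$ maps this form to $P_0a\otimes\gamma+\fz$, and the two terms cancel.

For symplectic $j\ne i$, the derivative of $P_jgP_0$ is $P_ja\otimes\gamma$. Suppose $P_ja\ne0$. By \eqref{eq:W} we have $P_ja\in\sA_i'$, so $P_ja\otimes\theta$ lies in $\fg$ and hence in $\fm_j$. This means $\theta\in\sB_j'$, and then $\gamma\in\sB_j'$. The derivative of $(P_jgP_0)^*\omega_j$ lies in $\gamma\wedge\sB_j^0$ and is annihilated by $q_j$. This proves \eqref{eq:dPhi}.

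Integrating gives $\Phi(e^Xg)=\exp(P_0XP_0)\Phi(g)$. Thus $\Phi$ is a polynomial homomorphism from $G$ to the group $P_0+\cR/\fz$.

\smallskip\noindent\emph{Step 5: Generation by rank-one matrices.}
Apply Lemma \ref{lem:span} with $M(A)=(A,\Lambda^2A)$. If $n\le3$, all $q_i$ vanish and we use $M(A)=A$ instead. We have $\Phi=\tilde\Phi\circ M$ for a linear map $\tilde\Phi$ on $\Span M(G)$, and
\[\tilde\Phi(Z)=\Span(\Phi(\Sigma)-P_0)\subset\cR/\fz .\]

Consider an element of $Z\cap\cK$ with covector $\xi$, and put $\xi_0=\xi P_0$. Its first component has the form $a\otimes\xi$. The argument of $q_i$ is the restriction to $V_0$ of a linear combination of its $2$-forms, so it equals $\eta_i\wedge\xi_0$ for some $\eta_i\in V_0^*$. This form lies in $\Lambda^2\sB_i^0$. So it is either zero, or both factors lie in $\sB_i^0$. In each case $q_i$ maps it to some $a_i\otimes\xi_0+\fz$. The image of our element under $\tilde\Phi$ is therefore represented by $(P_0a-\sum a_i)\otimes\xi_0$. Hence $\tilde\Phi(Z)$ is spanned by classes of rank-one matrices in $\cR$.

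Next, $\tilde\Phi(Z)$ maps onto $\cR/(\cR^2+\fz)$. Otherwise some nonzero linear form $\ell$ on this quotient gives a homomorphism $\chi=\ell(\Phi-P_0)$ vanishing on $\Sigma$. It is nonzero because $\chi(e^X)=\ell(X)$ for $X\in\fu_0$, and this contradicts \eqref{eq:minimal}.

Since $\fz$ is also spanned by rank-one matrices, such matrices span $\cR$ modulo $\cR^2$. By nilpotency they generate $\cR$. Their products have rank at most one, so they span $\cR$. For two of them, $X=a\otimes\xi$ and $X'=a'\otimes\xi'$, we have $\xi(a')\xi'(a)=\tr(XX')=0$. Thus $XX'=0$ or $X'X=0$, and so $\cR^2=[\cR,\cR]$.

It follows that $\cR=\fu_0+[\cR,\cR]$. A subalgebra of a nilpotent Lie algebra which maps onto the abelianization is the whole algebra. So $\fu_0=\cR\subset\fn$. Each $\fl_i$ is spanned by rank-one matrices, and $\fn$ is an ideal. By \eqref{eq:decomp} we conclude that $\fg=\fn$.

\smallskip\noindent\emph{Step 6: The barycenter.}
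Let $\hat G$ be the set of invertible matrices whose minors satisfy all affine relations that hold on $G$. It is an algebraic group, because the tuples $(\Lambda^kg)_{0\le k\le n}$ with $g\in G$ span a unital algebra. It preserves all $G$-invariant subspaces of $V$ and $V^*$, and it contains $F$ by \eqref{eq:minors}. Hence $\pi(F)^{-1}F$ lies in $\hat U=\{g\in\hat G:\pi(g)=\Id\}$. This is a unipotent algebraic group, so $\hat U=\exp\hat\fu$. It remains to show $\hat\fu=\fu$.

As in Step 2, $\hat\fu$ is the sum of $\hat\fu\cap\End(V_0)$ and the spaces $[\fl_i,\hat\fu]$. The relation $\Phi\in P_0+\cR/\fz$ persists on $\hat G$, so the first space lies in $\cR=\fu_0$. The invariant subspaces give $[\fl_i,\hat\fu]\subset V_i\otimes\sB_i+\sA_i\otimes V_i^*$, which settles the non-symplectic indices.

For symplectic $i$ and $x\in V_i$ put $y=P_igx$ and
\[\Psi_x(g)=\big(\theta_y\,g\,(\Id-P_i),\ -(\Id-P_i)gx\big)\in\sB_i\oplus\sA_i .\]
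This is linear in the minors of $g$, and $\Psi_x(\Id)=0$. For $g\in G$, the derivative of $\Psi_x(e^{tX}g)$ at $t=0$ is
\[\begin{cases}
0&\text{if }X\in\fl_i,\\
(0,-Xgx)&\text{if }X\in\fc_i,\\
\omega_i(y,v)\,(\beta g,a)&\text{if }X=v\otimes\beta+a\otimes\theta_v\in\fm_i .
\end{cases}\]
All three lie in $\sW_i$ by Step 3. So $\Psi_x\in\sW_i$ on $G$, and hence on $\hat G$. The $\fl_i$-module $[\fl_i,\hat\fu]$ is spanned by elements $v\otimes\beta+a\otimes\theta_v$ with $v\neq0$. Differentiating at $\Id$ in such a direction gives $\omega_i(x,v)(\beta,a)\in\sW_i$ for all $x$. Thus the element lies in $\fm_i$. This proves $\hat\fu=\fu$ and $F\in G$.
\end{proof}

\begin{remark}\label{rem:elliptic}
If $G$ is elliptic, then $r=0$ and $\Phi(g)=g$ in the proof. The conclusion that $\nu$ is a Dirac mass then uses only two properties: $\nu$ is polyconvex, and the span of the differences of points of its support is spanned by rank-one matrices.
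\end{remark}

\begin{corollary}[Approximate solutions]\label{cor:seq}
Let $G$ be a connected algebraic group. Assume that $\phi^k\rightharpoonup\phi$ in $W^{1,n}(\Omega;\R^n)$, that $\dist(\D\phi^k,G)\to0$ in measure, and that $\sup_k\int_\Omega|\det\D\phi^k|^{-s}\dd x<\infty$ for some $s>0$. Then \eqref{eq:intro} holds. The last assumption can be omitted if $G\subset\SL(n)$.
\end{corollary}
\begin{proof}
Let $(\nu_x)$ be the Young measure of a subsequence. Almost every $\nu_x$ is carried by the invertible matrices in the closure of $G$, that is, by $G$. Apply Theorem \ref{thm:main} and test with $\min(1,\dist(A,\D\phi(x)N))$. The limit does not depend on the subsequence.
\end{proof}

\subsection{Oscillations and loss of closure when a hypothesis is dropped}
The group $N$ cannot be made smaller. If $X\in\fg$ has rank one, then $e^X-\Id$ is a nonzero multiple of $X$, so $\frac12(\delta_\Id+\delta_{e^X})$ is a laminate. Connectedness is needed as well, since laminating $\Id$ with a reflection leads out of $\mathrm O(n)$. The next two examples concern the other hypotheses.

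\begin{example}[A group which is not algebraic]\label{ex:T4}
Let $\tau=\sqrt2$, let $R(t)$ be the planar rotation by the angle $2\pi t$, and put
\[G=\{\diag(e^{s-\tau t},e^{\tau s+t},R(s),R(t)):s,t\in\R\}\subset\GL(6).\]
This group is closed and connected. If $(s,t)\notin\mathbb Z^2$, a rotation block is nontrivial. If $(s,t)\in\mathbb Z^2\setminus\{0\}$, both exponents are nonzero. So $G$ has no rank-one connections.

Write $[a,b]=\diag(e^a,e^b,1,1,1,1)$. Then $G$ contains $[1,\tau]$, $[-\tau,1]$, $[-1,-\tau]$ and $[\tau,-1]$. The matrix $[1,1]$ lies inside the rank-one segment from $[1,-1]$ to $[1,\tau]$, and the same holds after quarter turns of $(a,b)$. Repeated splitting, as in Tartar's four-matrix example \cite{Mul}, gives a gradient measure on these four elements of $G$ with barycenter $[1,1]\notin G$. Both closure and compactness fail.
\end{example}

\begin{example}[Exponents below $n$]
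For $\lambda>1$, the cavitating map $x\mapsto(|x|^n+\lambda^n-1)^{1/n}x/|x|$ of the unit ball has gradient in $\SL(n)$ and boundary values $\lambda x$. It belongs to $W^{1,p}$ for $1<p<n$. Filling $\Omega$ with small copies, as in \cite{BM}, gives a sequence converging weakly in $W^{1,p}$ to $\lambda x$. So the exponent $n$ in Corollary \ref{cor:seq} is sharp.
\end{example}

\section{Regularity and geometric rigidity}\label{sec:reg}
In a group, a small oscillation can be amplified by multiplying independent copies of it. This is the usual passage to a convolution semigroup \cite{Hun}. It turns Theorem \ref{thm:main} into a quantitative statement.

\begin{lemma}[Amplification]\label{lem:amp}
Let $G$ be an elliptic connected algebraic group and $K\subset G$ compact. Let $h_k>0$, and let $\mu^k$ be probability measures on $K$ with $\epsilon_k=\int|A-\Id|^2\dd\mu^k\to0$. Assume that
\[\int\Lambda^jA\dd\mu^k=\Lambda^j\Id+o(h_k),\qquad\int Q(A-\Id)\dd\mu^k\ge-o(h_k)\]
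for all $j$ and for each quadratic form $Q$ which is nonnegative on rank-one matrices. Then $\epsilon_k=o(h_k)$.
\end{lemma}
\begin{proof}
Otherwise $\epsilon_k\ge ch_k$ along a subsequence, with $c>0$, so the errors are $o(\epsilon_k)$. In this proof $\otimes$ denotes the Kronecker product of matrices. We may assume
\[\epsilon_k^{-1}\int(A-\Id)\otimes(A-\Id)\dd\mu^k\to T\ne0 .\]
The tensor $T$ pairs nonnegatively with every form $Q$ as in the statement. By separation and Carath\'eodory's theorem, $T=\sum_iX_i\otimes X_i$ with finitely many rank-one matrices $X_i$.

Let $\nu^k$ be the law of the product of $m_k=\lceil1/\epsilon_k\rceil$ independent matrices with law $\mu^k$. For each representation $\rho$ of $G$,
\[\int\rho\dd\nu^k=\Big(\int\rho\dd\mu^k\Big)^{m_k}.\]
Taylor expansion gives $\int\rho\dd\mu^k=\rho(\Id)+O(\epsilon_k)$ for the tensor powers of $A$ and of $A^{-T}$. Hence all moments of $A$ and $A^{-1}$ under $\nu^k$ are bounded. A subsequence converges, together with all moments, to a probability measure $\nu$ carried by $G$.

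Taking $\rho=\Lambda^j$ shows that $\nu$ is polyconvex with barycenter $\Id$. Taking $\rho(A)=A\otimes A$ shows that its covariance is
\[e^T-\Id\otimes\Id=\sum_{m\ge1}\frac1{m!}\sum_{i_1,\dots,i_m}(X_{i_1}\cdots X_{i_m})\otimes(X_{i_1}\cdots X_{i_m}).\]
The span of $\operatorname{supp}\nu-\Id$ is the range of the covariance. It is therefore nonzero and spanned by matrices of rank one. This contradicts Remark \ref{rem:elliptic}.
\end{proof}

\begin{theorem}[Tartar's conjecture and analyticity]\label{thm:tartar}
For a connected algebraic group $G$ the following are equivalent.
\begin{itemize}
\item[(i)] $G$ is elliptic.
\item[(ii)] No two elements of $G$ differ by a matrix of rank one.
\item[(iii)] Every gradient measure carried by $G$ is a Dirac mass.
\item[(iv)] Every bi-Lipschitz homeomorphism $\phi$ between open subsets of $\R^n$ with $\D\phi\in G$ a.e.\ is real analytic.
\end{itemize}
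\end{theorem}
\begin{proof}
A rank-one connection in $G$ gives a nontrivial laminate. As both determinants are positive, it also gives a bi-Lipschitz map with two affine pieces. So each of (iii) and (iv) implies (ii). We saw above that (ii) implies (i), and (i) implies (iii) by Theorem \ref{thm:main}. It remains to derive (iv) from (i).

\smallskip\noindent\emph{Step 1: Conjugated translations.}
Fix $e\in\R^n$ and a ball $B$ compactly contained in the image of $\phi$. For small $h$ and $y\in B$ define
\[\psi_h(y)=\phi(\phi^{-1}(y)+he),\qquad v_h(y)=\psi_h(y)-y .\]
The gradients $\D\psi_h$ lie in a fixed compact set $K\subset G$. We have $|v_h|\le C|h|$ and $v_h/h\to Y:=(\partial_e\phi)\circ\phi^{-1}$ almost everywhere. Moreover $\D v_h\to0$ in $L^2$, by continuity of translations.

Let $\zeta\in C_c^\infty(B)$ with $\int\zeta^2\dd y=1$. For $h>0$ define a probability measure $\mu_h$ on $K$ by
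\[\int f\dd\mu_h=\frac12\int_B\zeta^2\big(f(\D\psi_h)+f(\D\psi_{-h})\big)\dd y .\]
Each minor of $\Id+\D v_h$ is its value at $\Id$ plus a combination of minors of $\D v_h$. Integrating by parts, a minor of order at least two contributes at most $C\|v_h\|_{L^\infty}\|\D v_h\|_{L^1}=o(h)$. The minors of order one contribute at most $C\|v_h+v_{-h}\|_{L^1}=o(h)$.

If $Q$ is nonnegative on rank-one matrices, then $\int Q(\D(\zeta v_h))\dd y\ge0$ by Plancherel's identity. Hence $\int\zeta^2Q(\D v_{\pm h})\dd y\ge-o(h)$. Lemma \ref{lem:amp} now yields
\begin{equation}\label{eq:half}
\int_B\zeta^2|\D v_h|^2\dd y=o(h).
\end{equation}

\smallskip\noindent\emph{Step 2: A linear elliptic system.}
Let $\Pi$ be the orthogonal projection onto $\fg^\perp$. On $K$ we have $|\Pi(A-\Id)|\le C|A-\Id|^2$. By \eqref{eq:half}, $\Pi\D v_h/h\to0$ in $L^1_{\mathrm{loc}}(B)$, so $\Pi\D Y=0$ in distributions. Since $\fg$ contains no rank-one matrix, $\operatorname{div}(\Pi\D Y)=0$ is a strongly elliptic system with constant coefficients. Hence $Y$ is analytic.

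As $e$ was arbitrary, $\D\phi\circ\phi^{-1}$ is analytic, and so is its inverse matrix $\D(\phi^{-1})$. Thus $\phi^{-1}$ and $\phi$ are analytic.
\end{proof}

For the linear estimate we use the following result of Borken \cite[Theorem 1.3 and Remark 1.2]{Bor}. Let $K$ be a compact $C^1$ submanifold of matrices, possibly with boundary, and let $1<p<\infty$. Assume:
\begin{itemize}
\item[(a)] if $(\phi^k)$ converges weakly-$*$ in $W^{1,\infty}$ and $\dist(\D\phi^k,K)\to0$ in measure, then $\D\phi^k$ converges in measure to a constant in $K$;
\item[(b)] for each $A\in K$, all Lipschitz maps with gradient in $T_AK$ are affine.
\end{itemize}
Then the $L^p(\Omega)$ distance of $\D\phi$ from its mean is at most $C\|\dist(\D\phi,K)\|_{L^p(\Omega)}$ for all $\phi\in W^{1,p}(\Omega;\R^n)$.

\begin{theorem}[Geometric rigidity]\label{thm:fjm}
Let $G$ be a connected algebraic group and $1<p<\infty$. Then $\fg^{(1)}=0$ if and only if for every nonempty compact $K\subset G$ there is $C=C(K,\Omega,p)$ with
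\begin{equation}\label{eq:fjm}
\min_{R\in K}\|\D\phi-R\|_{L^p(\Omega)}\le C\|\dist(\D\phi,K)\|_{L^p(\Omega)}\qquad\text{for all }\phi\in W^{1,p}(\Omega;\R^n).
\end{equation}
\end{theorem}
\begin{proof}
If $0\neq T\in\fg^{(1)}$, the flow of the vector field $T(x,x)$ for a small time is not affine on $\Omega$, and its gradient stays in a compact subset of $G$. So \eqref{eq:fjm} fails.

Now let $\fg^{(1)}=0$. Then $G$ is elliptic, since $a\otimes\xi\in\fg$ would give $T(x,y)=\xi(x)\xi(y)a$. By the triangle inequality we may enlarge $K$ to a compact smooth domain in $G$. Its tangent spaces are $A\fg$. The Hessian of a smooth map with gradient in $\fg$ lies in $\fg^{(1)}$, so (b) follows by mollification.

By Theorem \ref{thm:tartar}(iii), condition (a) holds once every Lipschitz $\phi$ with $\D\phi\in K$ is affine. Such a map is quasiregular and nonconstant. It is therefore open and discrete, and its branch set has topological dimension at most $n-2$ \cite[Chapter I]{Ric}. The complement of the branch set is open, dense and connected. On it, $\phi$ has local quasiconformal inverses with bounded derivative. So $\phi$ is locally bi-Lipschitz there, and analytic by Theorem \ref{thm:tartar}(iv). Differentiating the inclusion gives $\D\phi^{-1}\D^2\phi\in\fg^{(1)}=0$. Hence $\phi$ is affine on a dense set, and by continuity everywhere.
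\end{proof}

\begin{remark}
In general $K$ cannot be replaced by $G$ in \eqref{eq:fjm}. For $G=\{\diag(t,1/t):t>0\}$, consider $\phi(x)=(\tau f(x_1),0)$, where $f'$ takes the values $1$ and $2$. As $\tau\to\infty$ the distance of $\D\phi$ from $G$ tends to zero, while its distance from constants tends to infinity.
\end{remark}

\section{Matching of hypersurfaces with signed curvatures}\label{sec:match}
Theorem \ref{thm:main} is a pointwise statement, so the well may depend on the reference position and on the deformed position. Let $\M_1,\M_2\subset\R^{n+1}$ be compact oriented $C^2$ hypersurfaces and $p>n$. Let $f$ and $W$ be lower semicontinuous functions with values in $[0,\infty]$, defined on the triples $(x,y,A)$ with $A:T_x\M_1\to T_y\M_2$ linear. For $\varphi\in W^{1,p}(\M_1;\M_2)$ put
\[E_f[\varphi]=\int_{\M_1}f(x,\varphi,\D\varphi)\dd x,\qquad E_W[\varphi]=\int_{\M_1}W(x,\varphi,\D\varphi)\dd x .\]

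We assume that $W\ge c|A|^p$ with $c>0$, and that $W=\infty$ for $\det A\le0$. We also assume that, for almost every $x$ and every $y$, the well
\[\{A:\det A>0,\ f(x,y,A)=0\}\]
is empty or a coset of a connected algebraic group $G_{x,y}$. No convexity property is required of $f$ or $W$. The next statement is the counterpart of the penalization limit in \cite[Section 4]{IRS}.

\begin{corollary}[Penalization limit]\label{cor:match}
Assume that some deformation satisfies $E_f=0$ and $E_W<\infty$. Let $\epsilon_k\to0$, and let $\varphi^k$ minimize $E_W+\epsilon_k^{-1}E_f$ up to an error tending to zero. Then a subsequence converges uniformly to a deformation $\varphi$ with $E_f[\varphi]=0$ and $\det\D\varphi>0$ a.e. If the groups $G_{x,y}$ are elliptic, the convergence is strong in $W^{1,q}$ for $q<p$, and $\varphi$ minimizes $E_W$ under the constraint $E_f=0$.
\end{corollary}
\begin{proof}
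The energies $E_W[\varphi^k]$ are bounded and $E_f[\varphi^k]\to0$. A subsequence converges weakly in $W^{1,p}$ and uniformly, so locally we may work in common charts. Let $(\nu_x)$ be the Young measure of the gradients. By lower semicontinuity, for almost every $x$ the integral of $W(x,\varphi(x),\cdot)$ with respect to $\nu_x$ is finite, and that of $f(x,\varphi(x),\cdot)$ is zero. So $\nu_x$ is carried by the well at $(x,\varphi(x))$. By Theorem \ref{thm:main}, $\D\varphi(x)$ lies in this well.

In the elliptic case $\nu_x=\delta_{\D\varphi(x)}$. This gives the strong convergence and $E_W[\varphi]\le\liminf E_W[\varphi^k]$. The right side is at most $E_W[\psi]$ for every $\psi$ with $E_f[\psi]=0$.
\end{proof}

\begin{example}[Signed curvatures]
Let $\kappa_i=\det\cS_i$, and assume $\kappa_1\neq0$ almost everywhere. Suppose that on $\{\kappa_i\ne0\}$ the sum of the positive eigenspaces of $\cS_i$ is continuously oriented. When the signatures at $x$ and $y$ agree, let $\Delta(A)$ be the determinant of the block of $A$ between these two spaces. Otherwise put $\Delta=0$. The density
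\[f(x,y,A)=|A^T\cS_2(y)A-\cS_1(x)|^2+|\kappa_1(x)\kappa_2(y)|\max(-\Delta(A),0)\]
is continuous. It is the quadratic penalty for \eqref{eq:curv}, together with a term that selects one connected component.

Where $\kappa_1\neq0$, the wells of $f$ are empty or cosets of the identity component $\SO^+(m,n-m)$. The first prolongation of this group vanishes, since a trilinear form that is symmetric in one pair of arguments and skew in another is zero. So Theorem \ref{thm:fjm} and the elliptic case of Corollary \ref{cor:match} apply. Although this bending energy need not be lower semicontinuous, deformations with bounded $E_W$ and $E_f\to0$ cannot oscillate, and their limits match the curvatures with the correct signs.

For a finite weight, the factorization of \cite{IRS} extends by an elementary formula. Use oriented orthonormal eigenbases with the positive directions first, let $J$ be the diagonal matrix of signs, and put $B=|\cS_2|^{1/2}A|\cS_1|^{-1/2}$, where $|\cS_i|=(\cS_i^2)^{1/2}$. Then \eqref{eq:curv} reads $B^TJB=J$, and
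\[|\Cof B-JBJ|^2+(\det B-1)^2+\max(1-\Delta(B),0)^2\]
is a polyconvex density which vanishes exactly for $B\in\SO^+(m,n-m)$.
\end{example}

\end{document}
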